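# On Polynomial Certificates of Nearly Optimal Degree for Convex Set Containments with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when a containment between sets described by convex set-valued maps can be certified by a single polynomial. Let $A\subseteq\mathbb R^n$ be bounded and convex, and let $0<\varepsilon\le1$. We prove that every set-valued map with convex graph and nonempty values on $A+\varepsilon(A-A)$ has a polynomial selection on $A$ of degree at most $Cn(1+\ln n)/\sqrt\varepsilon$, where $C$ is an absolute constant. For $n\ge3$ and $\varepsilon<1/4$, a degree of order $n/\sqrt\varepsilon$ is necessary in the worst case. As applications, we obtain approximate polynomial multipliers under the Slater condition and polynomial parametrizations of approximately efficient solutions. We also prove an $O(d^{-2})$ error bound for decision rules of degree $d$ in two-stage convex robust problems that remain feasible on an enlarged uncertainty set.

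**Keywords** Set containment · Convex set-valued maps · Polynomial selections · Barycentric coordinates · Decision rules

**Mathematics Subject Classification** 54C65 · 52A20 · 41A10 · 90C25

## 1 Introduction

A containment characterization replaces an inclusion $A\subseteq B$ by the existence of a certificate. Mangasarian [1] and Jeyakumar [2] found such certificates for sets defined by scalar convex inequalities. Motivated by uncertain data, Sisarat, Wangkeeree and Lee [3] considered contained sets $A=\{x:G(x)\cap-S\ne\emptyset\}$, where $G$ is a cone-convex set-valued map. For the container $\{x:F(x)\subseteq K\}$, their criterion [3, Theorem 3] consists of one dual condition for each vector of the dual cone of $K$. For the container $\{x:F(x)\cap-K\neq\emptyset\}$, which is not treated there, the inclusion asks for one admissible value of the uncertain parameter for each $x\in A$. In both cases the certificate is an infinite family, namely a selection of a map with convex graph. We ask whether this family can be replaced by one polynomial, and of what degree. The same question governs the accuracy of the polynomial decision rules used in robust optimization [4].

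Without a margin between the two sets, the answer is usually negative. Affine selections are guaranteed only on simplices [5,6]. Polytopes have rational barycentric coordinates [7], but few of them have polynomial ones; these are classified in [8]. With a margin, the existence of polynomial selections follows from [9, Theorem 4], which gives no degree bound. The de Finetti theorem of [10] quantifies the underlying hierarchy, with constants that depend on the bodies. Guarantees for affine rules in covering problems are given in [11]. Positive polynomial kernels with error of order $d^{-2}$ are known on special domains such as spheres, balls and simplices [12,13], where explicit orthogonal expansions are available. We know of no earlier bound of this order for polynomial selections on arbitrary convex bodies.

We prove such a bound, with almost linear dependence on the dimension. If $A\subseteq\mathbb R^n$ is bounded and convex and $0<\varepsilon\le1$, then every $x\in A$ is a convex combination of finitely many fixed points of $A+\varepsilon(A-A)$, with weights that are polynomials in $x$ of degree $O(n(1+\ln n)/\sqrt\varepsilon)$. The resulting bound for certificates does not depend on the shape of $A$, the number of constraints, or the number of auxiliary variables. For $n\ge3$ and $\varepsilon<1/4$, it is optimal in the worst case up to the factor $1+\ln n$.

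The weights are the probabilities of a randomized search for $x$. The search works at successively finer scales of an affinely invariant form of Dubiner's metric [14,15]. Its bias is then removed exactly by a second pass, from fine scales back to coarse ones. Three ingredients are adapted from quantum estimation: reading off a vector by a Fourier transform of phases [16], bounded polynomial approximation of locally analytic functions [17], and demanding higher reliability at coarser scales [18]. We balance a Gaussian against its Fourier transform in a general norm, as Banaszczyk [19] did for lattices.

Section 2 fixes the notation and prepares the analytic tools. Section 3 constructs the weights. Section 4 derives the containment characterizations and the lower bound. Section 5 gives applications to optimization, and Sect. 6 concludes.

## 2 Notations and Preliminaries

The inner product and the Euclidean norm are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We put $L_n:=1+\ln n$.

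### 2.1 Sets and Set-Valued Maps

For a convex set $A$ and $\varepsilon\ge0$, let
$$A_\varepsilon:=A+\varepsilon(A-A).$$
Thus each supporting hyperplane of $A$ is moved outwards by $\varepsilon$ times the corresponding width. The relative interior of $A$ is $\operatorname{ri}A$. The dual of a convex cone $K$ is $K^+:=\{\lambda:\langle\lambda,y\rangle\ge0\ \forall y\in K\}$.

A map $F:\mathbb R^n\rightrightarrows\mathbb R^p$ is *$K$-convex* if
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+K$$
for all $x_1,x_2$ and $t\in[0,1]$. Its domain is $\operatorname{dom}F:=\{x:F(x)\ne\emptyset\}$. If $S$ is a convex cone and $G$ is $S$-convex, then $\{x:G(x)\cap-S\ne\emptyset\}$ is convex.

### 2.2 Polynomials and Gaussian Vectors

We recall the inequalities of Markov and Jackson.

**Lemma 1** [20]

(i) *A real polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$.*

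(ii) *If $f\in C^m[-1,1]$ is real, $m\ge1$ and $d\ge2m$, then some polynomial of degree at most $d$ approximates $f$ uniformly within $(\pi/d)^m\max|f^{(m)}|$.*

Let $Z_\Sigma$ denote a centered Gaussian vector with covariance $\Sigma$. The following estimate is due to Figiel, Tomczak-Jaegermann and Pisier.

**Lemma 2** [21, Chapters 2 and 3] *For every norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, there is a positive definite $\Sigma_0$ such that $\mathbf E\|Z_{\Sigma_0}\|\le1$ and $\mathbf E\|Z_{\Sigma_0^{-1}}\|_*\le CnL_n$.*

We need a version with small failure probabilities.

**Lemma 3** *For every norm on $\mathbb R^n$ and every $L\ge L_n$, there is a positive definite $\Sigma$ such that*
$$\mathbf P\{\|Z_\Sigma\|>1/64\}\le \mathrm e^{-L},\qquad \mathbf P\{\|Z_{\Sigma^{-1}/4}\|_*>CnL\}\le \mathrm e^{-L}.$$

*Proof* By John's theorem, we may choose coordinates in which $\|u\|\le|u|$ and $\|\xi\|_*\le\sqrt n|\xi|$. Take $\Sigma_0$ from Lemma 2 and define $\Sigma_1$ by $\Sigma_1^{-1}:=(\Sigma_0+I/n)^{-1}+LI$. Then
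$$\Sigma_1\preceq\Sigma_0+I/n,\quad \Sigma_1\preceq I/L,\quad \Sigma_1^{-1}\preceq\Sigma_0^{-1}+LI,\quad \Sigma_1^{-1}\preceq(n+L)I.$$
The expected norm of a centered Gaussian vector is monotone and subadditive in its covariance. Hence $\mathbf E\|Z_{\Sigma_1}\|\le2$ and $\mathbf E\|Z_{\Sigma_1^{-1}}\|_*\le CnL_n+n\sqrt L$.

As functions of a standard Gaussian vector, these two norms have Lipschitz constants at most $L^{-1/2}$ and $\sqrt{n(n+L)}$. By Gaussian concentration [22], an $a$-Lipschitz function exceeds its mean by $a\sqrt{2L}$ with probability at most $\mathrm e^{-L}$. The two norms therefore exceed $4$ and $CnL$, respectively, with at most this probability. Take $\Sigma:=\Sigma_1/256^2$. □

The next lemma approximates a wave locally by a polynomial that is bounded on the whole interval.

**Lemma 4** *Let $t_0\in[0,1]$, $0<\delta\le1$, $\omega\in\mathbb R$, $L\ge1$ and $h:=\delta(\sqrt{t_0}+\delta)$. There is a complex polynomial $q$ of degree at most $C(|\omega|+L)/\delta$ such that $|q|\le1$ on $[0,1]$ and*
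$$|q(t)-\mathrm e^{\mathrm i\omega(t-t_0)/h}|\le \mathrm e^{-L}\quad\text{whenever } t\in[0,1],\ |\sqrt t-\sqrt{t_0}|\le\delta .$$

*Proof* Put $s_0:=\sqrt{t_0}$, $m:=\lceil|\omega|+L\rceil+2$ and $\phi(s):=\mathrm e^{\mathrm i\omega(s^2-s_0^2)/h}$. Let $I_a$ be the set of real numbers within distance $a\delta$ of $\{-s_0,s_0\}$.

For complex $s$ within distance $3\delta$ of $\pm s_0$, we have $|s^2-s_0^2|\le3\delta(2s_0+3\delta)\le9h$. Cauchy's estimates give
$$|\phi^{(k)}|\le \mathrm e^{9m}(m/\delta)^k\quad\text{on }I_2,\qquad 0\le k\le m.$$

Rescale a fixed smooth, even, compactly supported probability density so that it is supported in $[-\delta/(2m),\delta/(2m)]$. Let $\zeta$ be the convolution of the indicator of $I_{3/2}$ with $m$ copies of this density. Then $\zeta$ is even, takes values in $[0,1]$, equals $1$ on $I_1$, and vanishes outside $I_2$. Placing each derivative on a different copy gives $|\zeta^{(k)}|\le(Cm/\delta)^k$ for $k\le m$.

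Thus $f:=\zeta\phi$ is even, $|f|\le1$, and $|f^{(m)}|\le(Cm/\delta)^m$ by Leibniz's rule. Apply Lemma 1(ii) to its real and imaginary parts, with $d$ a sufficiently large absolute multiple of $m/\delta$. This gives a polynomial within $2\mathrm e^{-m}\le\tau:=\mathrm e^{-L}/2$ of $f$ on $[-1,1]$. Its even part has the same property and has the form $\tilde q(s^2)$. The polynomial $q:=\tilde q/(1+\tau)$ is as required. □

## 3 Barycentric Calculus with Polynomial Weights

Until Theorem 1, $A\subseteq\mathbb R^n$ is compact and convex, with nonempty interior.

**Definition 1** A *polynomial law of degree $d$* is a finite family $(\beta_k)$ of real polynomials of degree at most $d$ that are nonnegative on $A$ and have sum $1$.

Each $x\in A$ assigns probability $\beta_k(x)$ to the outcome $k$. We write $\mathbf P_x$ and $\mathbf E_x$ for the corresponding probability and expectation. A *random vector* $X$ is a function of the outcome alone, so $\mathbf E_xX$ is a polynomial in $x$. If we draw from one polynomial law and then from a second one, chosen according to the first outcome, the joint law is polynomial and the degree bounds add.

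Let $\mathcal D$ be the compact set of affine functions $\ell$ with $0\le\ell\le1$ on $A$, and write $\ell'$ for the linear part of $\ell$. By separation,
$$A_\varepsilon=\{x:\ell(x)\ge-\varepsilon\ \ \forall\ell\in\mathcal D\}.\tag{1}$$
For $x,y\in A$ and $\delta>0$, define a metric and a norm by
$$\rho(x,y):=\max_{\ell\in\mathcal D}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|,\qquad \|u\|_{x,\delta}:=\max_{\ell\in\mathcal D}\frac{|\ell'(u)|}{\delta(\sqrt{\ell(x)}+\delta)} .$$
Note that $\rho\le1$.

**Lemma 5** *Let $x,y\in A$, $u\in\mathbb R^n$, $0<\delta\le\delta'$ and $R\ge1$.*

(i) *If $\rho(x,y)\le R\delta$, then $\|x-y\|_{x,\delta}\le2R^2$ and $\|u\|_{x,\delta}\le(1+R)\|u\|_{y,\delta}$.*

(ii) *If $\|x-y\|_{x,\delta}\le1/8$, then $\rho(x,y)\le\delta/2$.*

(iii) $\|u\|_{x,\delta'}\le\|u\|_{x,\delta}\le(\delta'/\delta)^2\|u\|_{x,\delta'}$.

(iv) *If $\|u\|_{x,\delta}\le6$, then $x+u\in A_{15\delta^2}$.*

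*Proof* Fix $\ell\in\mathcal D$ and put $a:=\sqrt{\ell(x)}$, $b:=\sqrt{\ell(y)}$.

(i) We have $|a^2-b^2|\le R\delta(2a+R\delta)$ and $b+\delta\le(1+R)(a+\delta)$.

(ii) We have $|a-b|(a+b)\le\delta(a+\delta)/8$. If $a\ge\delta$, this gives $|a-b|\le\delta/4$. Otherwise it gives $|a-b|^2\le\delta^2/4$.

(iii) Compare the denominators.

(iv) We have $\ell(x+u)\ge a^2-6\delta a-6\delta^2\ge-15\delta^2$, and (1) applies. □

Part (iv) is the source of the square root in our bound: locating $x$ at scale $\delta$ costs a margin of order only $\delta^2$. We first construct one step of the search.

**Proposition 1** *Let $y\in A$, $0<\delta\le1$ and $0<\eta\le \mathrm e^{-L_n}$. There are a polynomial law of degree $Cn\ln(1/\eta)/\delta$ and a random vector $U$ with $\|U\|_{y,\delta}\le3$ such that, for every $x\in A$ with $\rho(x,y)\le\delta$,*
$$\mathbf P_x\{\|y+U-x\|_{y,\delta}>1/32\}\le\eta,\qquad \|y+\mathbf E_xU-x\|_{y,\delta}\le\eta.\tag{2}$$

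*Proof* Write $\|\cdot\|:=\|\cdot\|_{y,\delta}$, $h_\ell:=\delta(\sqrt{\ell(y)}+\delta)$ and $L:=2\ln(46/\eta)$. Take $\Sigma$ from Lemma 3, and let $R:=CnL$ be the threshold appearing there.

The dual unit ball is the convex hull of the compact set $\{\pm\ell'/h_\ell:\ell\in\mathcal D\}$. By Carathéodory's theorem, every $\xi$ with $\|\xi\|_*\le R$ can be written as $\sum_{k=0}^n\omega_k\ell_k'/h_{\ell_k}$ with $\sum_k|\omega_k|\le R$. Then
$$\mathrm e^{\mathrm i\langle\xi,x-y\rangle}=\prod_{k=0}^n\exp\big(\mathrm i\omega_k(\ell_k(x)-\ell_k(y))/h_{\ell_k}\big).$$
Apply Lemma 4 to each factor, with $t_0=\ell_k(y)$ and accuracy $\mathrm e^{-L}/(2n+2)$. The product of the approximations is a polynomial $q_\xi(x)$ of degree at most $CnL/\delta$. It has modulus at most $1$ on $A$, and its error is at most $\mathrm e^{-L}/2$ when $\rho(x,y)\le\delta$.

Partition $\{\|\xi\|_*\le R\}$ into finitely many sufficiently small Borel sets, and use a single polynomial on each. In this way $\xi\mapsto q_\xi$ becomes measurable with finitely many values, and
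$$|q_\xi(x)-\mathrm e^{\mathrm i\langle\xi,x-y\rangle}|\le \mathrm e^{-L}\quad\text{if }\|\xi\|_*\le R,\ \rho(x,y)\le\delta.\tag{3}$$
Put $q_\xi:=0$ for $\|\xi\|_*>R$.

Let $\psi$ be the square root of the density of $Z_{\Sigma^{-1}/4}$, so that $\psi(\xi)$ is proportional to $\mathrm e^{-\langle\Sigma\xi,\xi\rangle}$. Let $\Phi_x$ and $\Phi_x^0$ be the unitary Fourier transforms, with kernel $(2\pi)^{-n/2}\mathrm e^{-\mathrm i\langle\xi,u\rangle}$, of
$$\xi\mapsto q_\xi(x)\psi(\xi)\quad\text{and}\quad\xi\mapsto \mathrm e^{\mathrm i\langle\xi,x-y\rangle}\psi(\xi).$$
Then $|\Phi_x^0|^2$ is the density of $x-y+Z_\Sigma$. By Plancherel's theorem, $\int|\Phi_x|^2\le1$ for every $x\in A$.

Partition $\{\|u\|\le3\}$ into finitely many nonempty Borel sets $E_k$, $k\ge1$, of diameter at most $\tau:=\min\{1/64,\eta/2\}$. Choose $u_k\in E_k$ and put $u_0:=0$. Define
$$\beta_k(x):=\int_{E_k}|\Phi_x(u)|^2\,du\quad(k\ge1),\qquad \beta_0:=1-\sum_{k\ge1}\beta_k .$$
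Since $\Phi_x$ is a polynomial in $x$ with square-integrable coefficients, this is a polynomial law of degree $CnL/\delta$. Let $U:=u_k$ on outcome $k$.

Now suppose that $\rho(x,y)\le\delta$. By (3) and Lemma 3, $\int|\Phi_x-\Phi_x^0|^2\le2\mathrm e^{-L}$. The Cauchy–Schwarz inequality gives
$$\int\big||\Phi_x|^2-|\Phi_x^0|^2\big|\le3\mathrm e^{-L/2}.$$
Let $U^0:=u_k$ if $x-y+Z_\Sigma\in E_k$, and let $U^0:=u_0$ if this vector lies in no $E_k$. The laws of $U$ and $U^0$ differ by at most $6\mathrm e^{-L/2}$ in the $\ell_1$ norm.

By Lemma 5(i), $\|x-y\|\le2$. On the event $\|Z_\Sigma\|\le1/64$, we therefore have $\|U^0-(x-y)-Z_\Sigma\|\le\tau$. So the probability in (2) is at most $\mathrm e^{-L}+6\mathrm e^{-L/2}\le\eta$. By symmetry, $Z_\Sigma$ has zero integral over this event, and outside it $\|U^0-(x-y)\|\le5$. Hence
$$\|y+\mathbf E_xU-x\|\le\tau+5\mathrm e^{-L}+18\mathrm e^{-L/2}\le\eta. \qquad\square$$

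The law just constructed is accurate only near $y$, but it is nonnegative on all of $A$. This allows us to iterate it.

**Proposition 2** *Let $J\ge0$ be an integer, and put*
$$\delta_j:=2^{-j},\qquad \eta:=\frac1{500n^2},\qquad d_j:=Cn(L_n+J-j)2^j\qquad(0\le j\le J).$$
*There is a polynomial law of degree $d_J$, with random points $Y_0,\dots,Y_J\in A$ and a random vector $X$, such that:*

(i) *for every outcome and every $j$, $\rho(Y_j,Y_J)\le2\delta_j$ and $\|X-Y_J\|_{Y_J,\delta_J}\le3$;*

(ii) *the distribution of $Y_j$ is a polynomial law of degree $d_j$, and $\mathbf P_x\{\rho(x,Y_j)>\delta_j\}\le\eta$ for all $x\in A$;*

(iii) *$\|x-\mathbf E_xX\|_{x,\delta_J}\le32\eta$ for all $x\in A$.*

*Proof* Put $\eta_j:=8^{j-J}\eta$ and let $Y_0$ be a fixed point of $A$. Given $Y_j$, draw $U_j$ by Proposition 1 with data $(Y_j,\delta_j,\eta_j)$. For $j<J$, choose $Y_{j+1}\in A$ such that
$$\rho(Y_{j+1},Y_j)\le\delta_j,\qquad \|Y_j+U_j-Y_{j+1}\|_{Y_j,\delta_j}\le1/32.\tag{4}$$
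If there is no such point, put $Y_{j+1}:=Y_j$. These choices are made once for each of the finitely many histories and do not depend on $x$. Finally, put $X:=Y_J+U_J$.

Statement (i) is immediate. The joint law of $U_0,\dots,U_j$ has degree at most $\sum_{i\le j}Cn\ln(1/\eta_i)2^i\le d_j$, which gives the degree bounds.

Fix $x\in A$. Suppose that $\rho(x,Y_j)\le\delta_j$ and $\|Y_j+U_j-x\|_{Y_j,\delta_j}\le1/32$. Then $x$ itself is a candidate in (4), so $\|Y_{j+1}-x\|_{Y_j,\delta_j}\le1/16$. By Lemma 5(i) and (ii), $\rho(x,Y_{j+1})\le\delta_{j+1}$.

For $j<J$, let $\mathcal F_j$ be the event that $j$ is the first index with $\rho(x,Y_{j+1})>\delta_{j+1}$. Since $\rho(x,Y_0)\le\delta_0$, the preceding paragraph and (2) give $\mathbf P_x(\mathcal F_j)\le\eta_j$. Summing proves (ii).

Consider a history of $U_0,\dots,U_{J-1}$ on which no $\mathcal F_j$ occurs. By (2) and Lemma 5(i), the conditional mean of $X-x$ has $\|\cdot\|_{x,\delta_J}$-norm at most $2\eta$.

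On $\mathcal F_j$, we have $\rho(x,Y_J)\le3\delta_j$. Lemma 5(i) and (iii) give $\|Y_J-x\|_{x,\delta_j}\le18$ and $\|U_J\|_{x,\delta_j}\le12$, and hence $\|X-x\|_{x,\delta_J}\le30\cdot4^{J-j}$. Therefore
$$\|x-\mathbf E_xX\|_{x,\delta_J}\le2\eta+30\sum_{j<J}4^{J-j}\eta_j\le32\eta. \qquad\square$$

The bias must now be removed exactly. We shall do this by perturbing probabilities, and the following cutoff keeps them nonnegative even when the search has gone astray.

**Proposition 3** *Let $y\in A$ and $0<\delta\le1$. There are a basis $b_1,\dots,b_n$ with $\|b_i\|_{y,\delta}\le1$, with dual basis $b_1^*,\dots,b_n^*$, and a polynomial $\chi$ of degree at most $1/\delta$ such that, for $x\in A$:*

(i) *$0\le\chi(x)\le1$, and $\chi(x)\ge35/36$ if $\rho(x,y)\le\delta$;*

(ii) *$\chi(x)|b_i^*(u)|\le7\sqrt n\,\|u\|_{x,\delta}$ for all $u$ and $i$.*

*If $\delta=1$, then $\chi\equiv1$.*

*Proof* With $h_\ell$ as above, choose $\ell_1,\dots,\ell_n\in\mathcal D$ to maximize the absolute determinant of the functionals $b_i^*:=\ell_i'/h_{\ell_i}$. By Cramer's rule, the corresponding basis satisfies $|\ell'(b_i)|\le h_\ell$ for all $\ell\in\mathcal D$, that is, $\|b_i\|_{y,\delta}\le1$.

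Put $a_i:=\sqrt{\ell_i(y)}+\delta$ and $\bar\ell:=\frac1n\sum_i(\delta/a_i)^2\ell_i\in\mathcal D$. If $\rho(x,y)\le\delta$, then $\bar\ell(x)\le\delta^2$. For every $x\in A$,
$$|b_i^*(u)|\le\frac{\sqrt{\ell_i(x)}+\delta}{a_i}\|u\|_{x,\delta}\le\Big(1+\frac{\sqrt{n\bar\ell(x)}}{\delta}\Big)\|u\|_{x,\delta}.\tag{5}$$

Let $M:=\lceil1/(6\delta)\rceil$, and let $\kappa$ be the polynomial of degree $M-1$ defined by
$$\kappa(\sin^2\theta)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^2 .$$
On $[0,1]$, we have $0\le\kappa\le1$ and $\kappa(t)\sqrt t\le1/M\le6\delta$. Since $\kappa(0)=1$, Lemma 1(i) applied to $\kappa-1/2$ gives $\kappa(t)\ge1-(M-1)^2t$. By these estimates and (5), $\chi:=\kappa\circ\bar\ell$ has the required properties. □

We can now prove the main result. Put
$$D(n,\varepsilon):=\frac{C_0\,n(1+\ln n)}{\sqrt\varepsilon},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 1** *Let $A\subseteq\mathbb R^n$ be nonempty, bounded and convex, and let $0<\varepsilon\le1$. There are finitely many points $a_k\in A_\varepsilon$ and polynomials $\beta_k$ of degree at most $D(n,\varepsilon)$ such that*
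$$\beta_k(x)\ge0,\qquad \sum_k\beta_k(x)=1,\qquad \sum_k\beta_k(x)a_k=x\qquad\text{for all }x\in A.\tag{6}$$

*Proof* The case of a single point is trivial. Otherwise, we may work in the affine hull of $A$. Moreover, $(\operatorname{cl}A)_{\varepsilon/2}\subseteq\operatorname{ri}(\operatorname{cl}A_\varepsilon)\subseteq A_\varepsilon$. So we may assume that $A$ is compact with nonempty interior.

Let $J$ be the least integer with $15\cdot4^{-J}\le\varepsilon$; then $2^J\le8/\sqrt\varepsilon$. Take the law of Proposition 2, and let $b_{ji}$, $b_{ji}^*$, $\chi_j$ be the objects given by Proposition 3 for $(Y_j,\delta_j)$. Define
$$w_j(x):=1-\mathbf E_x[\chi_j(x)].$$
This is a polynomial of degree at most $d_j+2^j$. We have $w_0=0$, and $0\le w_j\le\eta+1/36\le1/8$ on $A$.

Define polynomial vector fields by
$$r_J(x):=x-\mathbf E_xX,\qquad r_{j-1}:=w_jr_j\quad(j=J,\dots,0).$$
Since $\sum_j(d_j+2^j)\le CnL_n2^J$, all of them have degree at most $CnL_n2^J$. As $r_{-1}=0$,
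$$\sum_{j=0}^J\mathbf E_x[\chi_j(x)]\,r_j(x)=\sum_{j=0}^J\big(r_j(x)-r_{j-1}(x)\big)=x-\mathbf E_xX.\tag{7}$$
Proposition 2(iii) and Lemma 5(iii) give
$$\|r_j(x)\|_{x,\delta_j}\le32\eta\cdot8^{j-J}\qquad(x\in A).\tag{8}$$

Put $\alpha_0:=2^{-J}$ and $\alpha_j:=2^{j-J-1}$ for $1\le j\le J$, so that $\sum_j\alpha_j=1$. For each outcome of the search, define the polynomials
$$t_{ji}(x):=n\,\alpha_j^{-1}4^{J-j}\,\chi_j(x)\,b_{ji}^*(r_j(x)).$$
By (8) and Proposition 3(ii), $|t_{ji}(x)|\le448\,n^{3/2}\eta\le1$ for every $x\in A$.

We may therefore make one more draw. Choose a triple $(j,i,\sigma)$, with $0\le j\le J$, $1\le i\le n$ and $\sigma=\pm1$, with probability
$$\frac{\alpha_j}{2n}\big(1+\sigma t_{ji}(x)\big),$$
and put $V:=\sigma4^{j-J}b_{ji}$. The joint law is polynomial, of degree at most $CnL_n2^J\le D(n,\varepsilon)$. Conditionally on the search, the mean of $V$ is $\sum_j\chi_j(x)r_j(x)$. By (7),
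$$\mathbf E_x(X+V)=x\qquad(x\in A).$$

For every outcome, Lemma 5(iii), Lemma 5(i) and Proposition 2(i) give
$$\|V\|_{Y_J,\delta_J}\le\|b_{ji}\|_{Y_J,\delta_j}\le3\|b_{ji}\|_{Y_j,\delta_j}\le3.$$
Thus $\|X+V-Y_J\|_{Y_J,\delta_J}\le6$, and $X+V\in A_\varepsilon$ by Lemma 5(iv). Let $\beta_k$ be the probabilities of the joint outcomes and $a_k$ the corresponding values of $X+V$. □

**Corollary 1** [Polynomial selection] *Let $A$ and $\varepsilon$ be as in Theorem 1. If $H:\mathbb R^n\rightrightarrows\mathbb R^N$ has convex graph and $A_\varepsilon\subseteq\operatorname{dom}H$, then there is a polynomial map $v$ of degree at most $D(n,\varepsilon)$ with $v(x)\in H(x)$ for all $x\in A$.*

*Proof* Choose $v_k\in H(a_k)$ and put $v:=\sum_k\beta_kv_k$. By (6), $(x,v(x))$ is a convex combination of the points $(a_k,v_k)$ of the graph. □

## 4 Polynomial Characterizations of Set Containments

Let $S\subseteq\mathbb R^m$ and $K\subseteq\mathbb R^p$ be convex cones, let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ be $S$-convex, and put
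$$A:=\{x\in\mathbb R^n:G(x)\cap-S\ne\emptyset\}.$$
We first consider a container of the same kind. Let $\Gamma\subseteq\mathbb R^n\times\mathbb R^N$ be convex, let $g:\Gamma\to\mathbb R^p$ be $K$-convex, and put
$$F(x):=\{g(x,v):(x,v)\in\Gamma\},\qquad B:=\{x:F(x)\cap-K\ne\emptyset\}.\tag{9}$$
This covers maps with convex graph, by taking $g(x,v)=v$, as well as jointly convex uncertain constraints. A *witness on a set $E$* is a map $v$ such that $(x,v(x))\in\Gamma$ and $g(x,v(x))\in-K$ for all $x\in E$. A witness on $E$ proves that $E\subseteq B$.

Write $A_{-\varepsilon}:=\{x:x+\varepsilon(A-A)\subseteq\operatorname{ri}A\}$.

**Theorem 2** *Let $A$ be nonempty and bounded, and let $B$ be given by (9). If $0<\varepsilon\le1$ and $A_\varepsilon\subseteq B$, then there is a polynomial witness on $A$ of degree at most $D(n,\varepsilon)$. Moreover, the following statements are equivalent:*

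(i) $\operatorname{ri}A\subseteq B$;

(ii) *for every $0<\varepsilon\le1$, there is a polynomial witness on $A_{-\varepsilon}$ of degree at most $D(n,\varepsilon)$.*

*Proof* The map $H(x):=\{v:(x,v)\in\Gamma,\ g(x,v)\in-K\}$ has convex graph and domain $B$. So the first assertion follows from Corollary 1.

[(i)⇒(ii)] We may assume that $A_{-\varepsilon}$ is nonempty. It is a convex subset of $A$, and $(A_{-\varepsilon})_\varepsilon\subseteq\operatorname{ri}A\subseteq B$. Apply Corollary 1 to it.

[(ii)⇒(i)] The union of the sets $A_{-\varepsilon}$ is $\operatorname{ri}A$. □

The following example shows that a margin is needed, and that the exponent of $\varepsilon$ is correct, even for polyhedral data with one auxiliary variable.

**Example 1** Let $A:=\{x\in\mathbb R^3:\max(|x_1|,|x_2|)\le x_3\le1\}$ and $0\le\varepsilon<1/4$. Take $\Gamma:=\mathbb R^3\times\mathbb R$, $K:=\mathbb R_+^2$ and
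$$g(x,v):=\big(|x_1+x_2|-x_3-2\varepsilon-v,\ \ |x_1-x_2|-x_3-2\varepsilon+v\big).$$
Then $B=\{x:\max(|x_1|,|x_2|)\le x_3+2\varepsilon\}$. Since $(x_3\pm x_i)/2\in\mathcal D$ for $i=1,2$, formula (1) gives $A_\varepsilon\subseteq B$.

Let $v$ be a polynomial witness on $A$ of degree $d$. For signs $\sigma_1,\sigma_2$ and $t\in[0,1]$, the constraints give $|v(\sigma_1t,\sigma_2t,t)-\sigma_1\sigma_2t|\le2\varepsilon$. Hence
$$q(t):=\frac14\sum_{\sigma_1,\sigma_2}\sigma_1\sigma_2\,v(\sigma_1t,\sigma_2t,t)$$
satisfies $|q(t)-t|\le2\varepsilon$ on $[0,1]$. Only monomials divisible by $x_1x_2$ contribute to $q$, so $q'(0)=0$. Lemma 1(i) yields $1\le4\varepsilon\max(d,1)^2$. Thus $d\ge1/(2\sqrt\varepsilon)$ if $\varepsilon>0$.

For $\varepsilon=0$ there is no polynomial witness, although the rational function $x_1x_2/x_3$, extended by $0$ at the apex, is a witness.

A factor of order $n$ is also necessary. The proof uses the connection with orthogonal polynomials that is familiar from optimization on the sphere [12,23].

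**Theorem 3** *For every $n\ge3$ and $0<\varepsilon<1/4$, there are a compact convex set $A\subseteq\mathbb R^n$ and a polyhedral container (9) with $A_\varepsilon\subseteq B$ such that every polynomial witness on $A$ has degree at least $cn/\sqrt\varepsilon$.*

*Proof* For $n=3,4$, use Example 1, adding a dummy coordinate if necessary.

Let $n\ge5$ and let $A$ be the unit ball, so that $A_\varepsilon=(1+2\varepsilon)A$. Choose a polytope $B$ with vertices $z_1,\dots,z_N$ such that $A_\varepsilon\subseteq B\subseteq(1+3\varepsilon)A$. Describe it by (9), with $v$ in the standard simplex, $g(x,v)=\sum_kv_kz_k-x$ and $K=\{0\}$. A witness of degree $d$ consists of polynomials with $v_k\ge0$, $\sum_kv_k=1$ and $\sum_kv_k(x)z_k=x$ on $A$.

Let $\nu$ be the uniform probability measure on the sphere. Let $\theta\ge0$ be the largest zero of the orthogonal polynomial of degree $d+1$ for the weight $(1-t^2)^{(n-3)/2}$ on $[-1,1]$. Averaging $v_k$ over the rotations that fix $z_k$ gives, on the sphere, a nonnegative polynomial of degree at most $d$ in $t=\langle z_k,x\rangle/|z_k|$. Gaussian quadrature with $d+1$ nodes therefore yields
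$$\int v_k(x)\langle z_k,x\rangle\,d\nu\le\theta|z_k|\int v_k\,d\nu .$$
Summing over $k$, we obtain $1\le(1+3\varepsilon)\theta$.

By the Gegenbauer recurrence [24], $\theta$ is an eigenvalue of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $s_1,\dots,s_d$, where
$$4s_j^2=1-\frac{(n-2)(n-4)}{(n-2+2j)(n-4+2j)} .$$
Bounding the eigenvalue by the largest row sum gives $\theta^2\le1-\big(\frac{n-4}{n-4+2d}\big)^2$. Put $\gamma:=1-(1+3\varepsilon)^{-2}$. Then $\gamma\le6\varepsilon$ and $\sqrt\gamma\le5/6$, so
$$2d\ge(n-4)(\gamma^{-1/2}-1)\ge\frac{n-4}{6\sqrt{6\varepsilon}} . \qquad\square$$

We turn to the container of [3, Theorem 3]. Under the Slater condition, its infinitely many multipliers can be replaced, to any prescribed accuracy, by one polynomial whose degree is independent of $n$ and $m$.

Let $K\ne\mathbb R^p$ be closed, let $e\in\operatorname{int}K$, and put
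$$\Lambda:=\{\lambda\in K^+:\langle\lambda,e\rangle=1\},\qquad |y|_e:=\max_{\lambda\in\Lambda}|\langle\lambda,y\rangle| .$$
The set $\Lambda$ is nonempty, compact and convex.

**Theorem 4** *Let $K$ and $e$ be as above, and let $F:\mathbb R^n\rightrightarrows\mathbb R^p$ be $K$-convex with $\operatorname{dom}F=\mathbb R^n$. Suppose that $G(x_0)\cap-\operatorname{int}S\ne\emptyset$ for some $x_0$. The following statements are equivalent:*

(i) $A\subseteq\{x:F(x)\subseteq K\}$;

(ii) *for every $0<\varepsilon\le1$, there is a polynomial map $\mu:\mathbb R^p\to\mathbb R^m$ of degree at most $D(p,\varepsilon)$ such that $\mu(\Lambda)\subseteq S^+$ and*
$$\langle\lambda,y\rangle+\langle\mu(\lambda),z\rangle\ge-\varepsilon|y|_e$$
*for all $\lambda\in\Lambda$, $x\in\mathbb R^n$, $y\in F(x)$ and $z\in G(x)$.*

*Proof* [(i)⇒(ii)] Fix $\lambda\in\Lambda$. The set
$$\{(\langle\lambda,y\rangle,z):x\in\mathbb R^n,\ y\in F(x),\ z\in G(x)\}+(\mathbb R_+\times S)$$
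is convex, and by (i) it misses $(-\infty,0)\times(-\operatorname{int}S)$. By separation, some nonzero element of $\mathbb R_+\times S^+$ is nonnegative on it. The Slater condition forces the first component to be positive. So there is $\mu_\lambda\in S^+$ with $\langle\lambda,y\rangle+\langle\mu_\lambda,z\rangle\ge0$ whenever $y\in F(x)$ and $z\in G(x)$.

Apply Theorem 1 to $\Lambda$, and write $a_k=\lambda_k+\varepsilon(\lambda_k'-\lambda_k'')$ with all three vectors in $\Lambda$. Define
$$\mu(\lambda):=\sum_k\beta_k(\lambda)\big(\mu_{\lambda_k}+\varepsilon\mu_{\lambda_k'}\big).$$
Then $\mu(\Lambda)\subseteq S^+$, and (6) gives
$$\langle\lambda,y\rangle+\langle\mu(\lambda),z\rangle\ge-\varepsilon\sum_k\beta_k(\lambda)\langle\lambda_k'',y\rangle\ge-\varepsilon|y|_e .$$

[(ii)⇒(i)] Let $x\in A$, $y\in F(x)$ and $z\in G(x)\cap-S$. Then $\langle\lambda,y\rangle\ge-\varepsilon|y|_e$ for all $\lambda\in\Lambda$ and all $\varepsilon\in(0,1]$. Hence $y\in K^{++}=K$. □

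## 5 Application to Set-Valued and Robust Optimization

Consider the problem
$$\operatorname{Min}_KF(x)\quad\text{s.t.}\quad x\in A=\{x:G(x)\cap-S\ne\emptyset\},\tag{10}$$
where $G$ is $S$-convex, $F$ is $K$-convex and $e\in\operatorname{int}K$. A point $b\in F(A)$ is *weakly minimal* if $(F(A)-b)\cap-\operatorname{int}K=\emptyset$. A point $x\in A$ is *$\varepsilon e$-weakly efficient* if $(F(A)-y+\varepsilon e)\cap-\operatorname{int}K=\emptyset$ for some $y\in F(x)$.

One polynomial produces feasible decisions that nearly attain every target in a bounded part of the efficient frontier.

**Theorem 5** *Let $T\subseteq F(A)+K$ be nonempty, bounded and convex, with $e$ scaled so that $T-T\subseteq e-K$. For $0<\varepsilon\le1$, there is a polynomial map $x(\cdot):\mathbb R^p\to\mathbb R^n$ of degree at most $D(p,\varepsilon)$ such that*
$$x(b)\in A,\qquad F(x(b))\cap(b+\varepsilon e-K)\ne\emptyset\qquad\text{for all }b\in T.$$
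*If $b\in T$ is weakly minimal, then $x(b)$ is an $\varepsilon e$-weakly efficient solution of (10).*

*Proof* The map $H(b):=\{x\in A:b+\varepsilon e\in F(x)+K\}$ has convex graph. Its domain contains $T_\varepsilon$, because $T_\varepsilon+\varepsilon e\subseteq T+K$. Apply Corollary 1.

For the last assertion, take $y\in F(x(b))\cap(b+\varepsilon e-K)$. If $y'\in F(A)$ satisfied $y'-y+\varepsilon e\in-\operatorname{int}K$, then $y'-b\in-\operatorname{int}K$, contrary to weak minimality. □

Finally, let $\mathcal U\subseteq\mathbb R^n$ be a nonempty, bounded and convex uncertainty set. Given a convex function $f$ and a convex set $\Omega$ of triples, all in finite dimensions, consider the two-stage problem
$$\operatorname{val}(\mathcal U):=\inf\{f(z):\ \forall u\in\mathcal U\ \exists v,\ (z,u,v)\in\Omega\}.$$
Let $\operatorname{val}_d(\mathcal U)$ be the value obtained when $v$ must be a polynomial in $u$ of degree at most $d$.

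**Theorem 6** *Let $\mathcal U_1=\mathcal U+(\mathcal U-\mathcal U)$. If $\operatorname{val}(\mathcal U)$ and $\operatorname{val}(\mathcal U_1)$ are finite and $d\ge C_0nL_n$, then*
$$0\le\operatorname{val}_d(\mathcal U)-\operatorname{val}(\mathcal U)\le\Big(\frac{C_0nL_n}{d}\Big)^2\big(\operatorname{val}(\mathcal U_1)-\operatorname{val}(\mathcal U)\big).$$

*Proof* The first inequality is clear. Put $\varepsilon:=(C_0nL_n/d)^2$, and let $z_0,z_1$ be feasible for $\mathcal U,\mathcal U_1$, respectively. Since $\mathcal U_\varepsilon=(1-\varepsilon)\mathcal U+\varepsilon\,\mathcal U_1$ and $\Omega$ is convex, $z:=(1-\varepsilon)z_0+\varepsilon z_1$ is feasible for $\mathcal U_\varepsilon$. Corollary 1, applied to $u\mapsto\{v:(z,u,v)\in\Omega\}$, gives
$$\operatorname{val}_d(\mathcal U)\le f(z)\le(1-\varepsilon)f(z_0)+\varepsilon f(z_1).$$
Take the infimum over $z_0$ and $z_1$. □

## 6 Conclusions

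A bounded convex set that lies in a container of the form (9) with relative margin $\varepsilon\le1$ has a polynomial witness of degree $O(n(1+\ln n)/\sqrt\varepsilon)$. No closedness, semicontinuity or constraint qualification is needed for this. For $n\ge3$ and $\varepsilon<1/4$, the worst-case degree is at least of order $n/\sqrt\varepsilon$.

We do not know whether the factor $1+\ln n$ can be removed. Our results bound the degree of a certificate; they do not bound the cost of finding or verifying it.
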